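# The Critical Temperature of Chain of Thought in Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard proofs that transformers with chain of thought are Turing-complete let the model choose tokens with certainty, whereas language models sample them from a softmax. We determine what a fixed softmax transformer can compute when it samples at inverse temperature $\beta_m$ after $m$ tokens and may think for arbitrarily long. Let $d$ be the least nonnegative integer for which $\sum_m \beta_m^2(\ln m)^{2d}/m^2$ diverges. Under mild conditions on the schedule, transformers with at most $d$ layers decide exactly the finite and cofinite languages. With $d+1$ layers, they decide exactly the decidable languages that ignore symbol order in long inputs. With $d+2$ or more, they decide exactly the decidable languages and can approximate the output distribution of any probabilistic Turing machine. In particular, chain of thought at temperature $m^{-\gamma}$ is Turing-complete if and only if $\gamma\ge 1/2$.

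## 1 Introduction

Transformers that write intermediate tokens before answering are known to be Turing-complete (Pérez et al., 2021; Merrill and Sabharwal, 2024; Nowak et al., 2024; Jiang et al., 2025). These results rely on deterministic decoding, or on giving unwanted tokens probability zero. A language model with a softmax output gives every token positive probability, and its chain of thought is a random sample drawn at some temperature. Yang et al. (2025) showed that expressivity results can change when one passes from Boolean to real weights. They asked which distributions real-weighted autoregressors compute with chain of thought, and whether these include the distributions of probabilistic Turing machines.

We answer the second question, and classify the languages that can be decided, for softmax attention transformers with one model serving all input lengths. The answer depends on the temperature. To cover the range between ordinary sampling and greedy decoding, we let the inverse temperature $\beta_m$ vary with the context length $m$. Our main result (Theorem 1) is that exactly three levels of expressivity occur, and that a convergence test determines the level from the schedule and the depth. Figure 1 gives examples.

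| Temperature $1/\beta_m$ | Languages decided with $L\ge2$ layers |
|---|---|
| constant, or $m^{-\gamma}$ with $0<\gamma<\frac12$ | finite and cofinite |
| $(\ln m)^\kappa/\sqrt m$ with $\kappa>L-\frac12$ | finite and cofinite |
| $(\ln m)^\kappa/\sqrt m$ with $L-\frac32<\kappa\le L-\frac12$ | decidable and eventually commutative |
| $(\ln m)^\kappa/\sqrt m$ with $\kappa\le L-\frac32$ | decidable |
| $m^{-\gamma}$ with $\gamma\ge\frac12$ | decidable |

*Figure 1: Exact expressivity with bounded error and unlimited chain of thought, for rational $\gamma$ and $\kappa$.*

The series has a simple meaning. One prompt symbol moves the logits at position $m$ by about $1/m$, and each attention layer after the first can magnify this by $\ln m$. The information that a sampled token carries about the symbol is the square of this displacement times $\beta_m^2$. If the total is finite, then for long prompts the whole infinite chain of thought is almost independent of the symbol (Theorem 2). Detecting the order of two symbols costs one more layer, which produces the middle level.

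Most of the work lies in the converse (Theorem 3). When the series diverges, the information exists, but it may arrive arbitrarily slowly. The transformer must collect it with no memory other than its own noisy text, and must know when to stop. We construct one transformer that does so for all these schedules at once. It measures the temperature at which it is being run and weights its evidence accordingly.

Section 2 fixes notation, and Section 3 defines the model. Section 4 introduces register programs and compiles them into transformers. Section 5 gives the expressivity results, with the longer proofs in the appendices.

## 2 Preliminaries

Let $\Sigma$ be a finite input alphabet. We write $|w|$ for the length of $w\in\Sigma^*$ and $|w|_a$ for its number of $a$'s. A language is **eventually commutative** if, for all sufficiently long strings, membership is unchanged by permuting symbols.

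We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathrm{TV}$ for total variation distance. Pinsker's inequality says $\mathrm{TV}^2\le\mathrm{KL}/2$. For laws of infinite sequences, $\mathrm{KL}$ is the supremum of its values on finite prefixes.

A **network** is a function built from affine maps with rational coefficients, ReLU, and products of two numbers. Since $ab=\mathrm{ReLU}(a)b-\mathrm{ReLU}(-a)b$, networks are computed by feed-forward layers with gated ReLU units (Shazeer, 2020). They are Lipschitz on bounded sets.

Networks cannot divide, but denominators can be cleared. For every network $G$ and all sufficiently large $p$, some network agrees with
$$(u,x,z)\mapsto u^p\,G(x/u,z)\qquad\text{for }u>0. \tag{1}$$
Indeed, each of the three operations preserves the form "a network divided by a power of $u$."

## 3 Transformer Language Models

We first define the transformers, and then how text is sampled from them.

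### 3.1 Softmax Attention Transformers

We use future masking and no position embeddings. The vocabulary is $\Sigma\cup\{\mathrm{BOS},\#\}\cup\Gamma$, where $\Gamma$ is the finite set of tokens that can be generated. On a string $x=x_1\cdots x_m$, an **$L$-layer transformer** starts from rational embeddings $h^0_i=\mathrm{Emb}(x_i)$ and computes
$$h_i^\ell=F_\ell\big(h_i^{\ell-1},a_i^{\ell,1},\dots,a_i^{\ell,H}\big),\qquad \ell=1,\dots,L.$$
Here $F_\ell$ is a network, and each head has the form
$$a_i=\frac{\sum_{j\le i}\exp\langle Qh_i^{\ell-1},Kh_j^{\ell-1}\rangle\,Vh_j^{\ell-1}}{\sum_{j\le i}\exp\langle Qh_i^{\ell-1},Kh_j^{\ell-1}\rangle}$$
with its own rational matrices $Q,K,V$. The **logits** $z(x)\in\mathbb R^\Gamma$ are a rational affine function of $h^L_m$. Thus $L\ge1$ counts attention layers.

### 3.2 Autoregressors with Chain of Thought

A **schedule** is a sequence $\beta$ of positive reals. Generation on input $w$ starts from the **prompt** $\mathrm{BOS}\,w\,\#$, of length $m_0=|w|+2$. A context $x$ of length $m$ is extended by a token drawn from $\mathrm{softmax}(\beta_mz(x))$. We write $P_w$ for the law of the infinite sequence of generated tokens.

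**Definition 1.** An **autoregressor** is a transformer together with a map that labels each token of $\Gamma$ with an output symbol, a blank, or EOS. Its **output** is the string of non-blank labels before the first EOS, or $\bot$ if there is no EOS. It **decides** a language if, for all but finitely many $w$, it outputs the correct membership bit with probability at least $2/3$. We write $\mathcal C_L(\beta)$ for the class of languages decided by $L$-layer autoregressors under $\beta$.

Blank tokens form the chain of thought, and there is no limit on their number.

**Definition 2.** A schedule is **gradual** if there is a constant $C$ such that $\beta_m\le\beta_{m+1}\le(1+C/m)\beta_m$ for all large $m$. Its **index** is
$$d(\beta)=\min\Big\{k\in\{0,1,2,\dots\}:\ \sum_{m\ge2}\frac{\beta_m^2(\ln m)^{2k}}{m^2}=\infty\Big\},$$
with $d(\beta)=\infty$ if there is no such $k$.

## 4 Register Programs

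Our constructions are written in an intermediate formalism. It has real registers, which a transformer can update with small error, and a device for detecting weak signals.

### 4.1 Programs

**Definition 3.** A **register program** has finitely many states, one of them initial. It has registers $y\in\mathbb R^r$ with a rational initial value $y^{\rm init}\in[-1,1]^r$, and a **sense count** $D$. Each state $q$ specifies:

1. a command for $D$, which is *hold*, *reset*, *amplify*, or *listen* to a network $\varphi_q(y,\text{signals})$;
2. an update network $F_q(y,\bar D)$ with values in $[-1,1]^r$, which ignores $\bar D$ unless the command is *hold*;
3. two successor states, selected either by the sign of $y_1$ or by a fair coin;
4. an output symbol, a blank, or EOS.

The **signals** are finitely many numbers that the transformer computes at the current position. The argument $\bar D$ is a normalized copy of $D$. The commands get their meaning from the compilation below.

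### 4.2 Compilation into Transformers

Fix an integer $\rho\ge2^{12}$. One program step will multiply the context length by about $\rho$.

**Tokens.** Let $\Gamma=\{-1,1\}^J$, disjoint from the prompt alphabet, and give the token $s$ the logit $\sum_i s_if_i$. We call $f_i$ the **field** of bit $i$. The softmax factorizes, so the bits are conditionally independent with means $\tanh(\beta_mf_i)$. A token consists of control bits encoding a pair $(q,b)$ with $b\in\{0,1\}$, an end bit, a branch bit, and one bit for each count defined next.

**Counts.** Besides $D$, there are two banks of counts, each of the form $(U,X_1,\dots,X_r)$. Each prompt token adds $\frac12(1,y^{\rm init})$ to bank 0. A token with control $(q,b)$ adds its bits to the counts of bank $1-b$, and also to $D$ unless the command of $q$ is *hold*. It leaves bank $b$ frozen. These increments are stored in the embeddings, so a uniform head in the first layer returns every count divided by $m$. No count exceeds $m$ in absolute value.

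**Modes.** The last token determines a **mode**. After $\#$, the mode is the initial state with $b=0$. After a token with control $(q,b)$ and end bit $-1$, it is $(q,b)$. If the end bit is $+1$, it is $(q',1-b)$, where $q'$ is the successor selected by the branch bit.

**Fields.** In mode $(q,b)$, let $(U,X)$ be the frozen bank and $(U',X')$ the other bank. Put $u=U/m$ and $y=X/U$. The fields are as follows.

| Bit | Field |
|---|---|
| control bits | $\pm1$, spelling out $(q,b)$ |
| end bit | $1/(2\rho)-u$ |
| branch bit | $X_1/m$, or $0$ if $q$ tosses a coin |
| bit of $U'$ | $1/2-U'/m$ |
| bit of $X_i'$ | $u^p\big(F_q(y,D/(2U))_i/2-X_i'/m\big)$ |
| bit of $D$ | $0$ (hold), $-D/m$ (reset), $D/m$ (amplify), $u^p\varphi_q(y,\text{signals})$ (listen) |

By (1), for large $p$ these are networks in the normalized counts, the signals, and the indicators of the mode. So the last feed-forward network can compute them, and the program uses no attention layers beyond the first and those needed for its signals.

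A token with end bit $+1$ is labeled with the output of its state. All other tokens are blank. Each token with end bit $+1$ closes a **phase**, and each phase performs one program step.

## 5 Expressivity Results

We state the classification first, and then the two theorems from which it follows.

### 5.1 The Three Levels

**Theorem 1.** *Let $\beta$ be a computable gradual schedule of index $d$.*

*(a) If $L\le d$, then $\mathcal C_L(\beta)$ consists of the finite and cofinite languages.*

*Suppose also that $\beta_m\ge m^{1/3}$ for all large $m$.*

*(b) If $L=d+1$, then $\mathcal C_L(\beta)$ consists of the decidable, eventually commutative languages.*

*(c) If $L\ge d+2$, then $\mathcal C_L(\beta)$ consists of all decidable languages.*

A schedule of finite index exceeds $m^{0.49}$ infinitely often. So the extra assumption in (b) and (c) excludes only schedules that swing between very different growth rates.

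### 5.2 Warm Schedules

**Theorem 2.** *For every $L$-layer transformer and gradual schedule there is a constant $C$ with the following property. If $w'$ is obtained from $w$ by inserting one symbol, then*
$$\mathrm{KL}(P_w\|P_{w'})\le C\sum_{m\ge|w|+2}\frac{\beta_m^2(\ln m)^{2(L-1)}}{m^2}.$$
*If $w'$ is obtained by swapping two adjacent symbols, the same bound holds with $L-2$ in place of $L-1$ when $L\ge2$, and $P_w=P_{w'}$ when $L=1$.*

*Proof.* We first bound the effect on one prediction, in the manner of Hahn (2020). Let $x$ and $x'$ be the two prompts followed by the same generated tokens, and let $m=|x|$. For an insertion, match each position of $x$ with its copy in $x'$. For a swap, match equal positions. Let $\delta_i^\ell$ be the distance between the layer-$\ell$ states at position $i$ of $x$ and at its match.

By induction on $\ell$, all states lie in a bounded set that does not depend on the string. A head is therefore a ratio of two averages of bounded Lipschitz functions of $(h_i,h_j)$, with denominator bounded away from zero. One extra term changes such an average by $O(1/i)$. Hence
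$$\delta_i^\ell\le C\Big(\delta_i^{\ell-1}+\frac1i\sum_{j\le i}\delta_j^{\ell-1}+\frac1i\Big). \tag{2}$$

For an insertion we have $\delta^0=0$, and (2) gives $\delta_i^\ell=O((1+\ln i)^{\ell-1}/i)$ for $\ell\ge1$.

For a swap, observe that a first-layer state depends only on the current token and on the multiset of tokens so far. So $\delta_i^1=0$ except at the two swapped positions, which settles $L=1$. At those two positions $\delta_i^\ell=O(1)$ for every $\ell$. At all others, (2) gives $\delta_i^\ell=O((1+\ln i)^{\ell-2}/i)$ for $\ell\ge2$. The last position is not swapped, because the prompt ends in $\#$.

Thus the scaled logits differ by $O(\beta_m(\ln m)^{L-2}/m)$ for a swap. For an insertion, graduality and boundedness of the logits give
$$\|\beta_mz(x)-\beta_{m+1}z(x')\|_\infty=O\big(\beta_m(\ln m)^{L-1}/m\big).$$

For vectors $a$ and $\Delta$, taking expectations under $\mathrm{softmax}(a)$, Hoeffding's lemma gives
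$$\mathrm{KL}\big(\mathrm{softmax}(a)\,\|\,\mathrm{softmax}(a+\Delta)\big)=\ln\mathbb E e^{\Delta}-\mathbb E\Delta\le\tfrac12\|\Delta\|_\infty^2. \tag{3}$$
The chain rule for KL compares the two predictions after a common generated prefix, which is the situation just analyzed. Summing (3) over $m$ proves the theorem. ∎

### 5.3 Cold Schedules

**Theorem 3.** *Let $M$ be a probabilistic Turing machine, $d\ge0$ an integer, and $\varepsilon>0$. There are a $(d+2)$-layer autoregressor and a length $n_0$ with the following property. For every input $w$ with $|w|\ge n_0$, and every schedule satisfying*
$$m^{1/3}\le\beta_m\le\beta_{m+1}\ \text{ for all }m\ge|w|,\qquad \sum_m\frac{\beta_m^2(\ln m)^{2d}}{m^2}=\infty, \tag{4}$$
*the output distribution is within $\varepsilon$ in total variation of that of $M$ on $w$. If $M$ receives only the counts $(|w|_a)_{a\in\Sigma}$, then $d+1$ layers suffice.*

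The autoregressor does not depend on the schedule, which need not be gradual or computable.

*Proof.* The full proof is in Appendices A–C; here is an outline.

Register errors decay geometrically from phase to phase, so a program can run any algorithm. The difficulty is to give that algorithm its input. Attention supplies a signal of order $(\ln m)^d/m$ whose sign compares a statistic of $w$ with a threshold chosen by the program. By resetting, listening and amplifying, the program turns this signal into one coin flip that is biased toward the right answer. The bias may be tiny, but (4) makes the squared biases sum to infinity.

Before each flip, the program measures the temperature and obtains a number $g$ such that the bias is at least a constant times $g$, up to a summable error. It keeps a budget $t$, gives the flip weight $tg$, and subtracts $(tg)^2$ from the budget. The variance accumulated over the whole run is then essentially at most the initial budget, while the accumulated drift is infinite. So, with high probability, every comparison ends and every answer is correct. The comparisons identify $w$, and the program then simulates $M$. ∎

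### 5.4 Proof of the Classification

*Proof of Theorem 1.* Probabilities of finite generated prefixes are computable reals. Given a long input, we can therefore enumerate prefixes until one answer is certified to have probability above $1/2$. So every language in $\mathcal C_L(\beta)$ is decidable. Also, two long inputs with different membership must satisfy $\mathrm{TV}(P_w,P_{w'})\ge1/3$.

If $L\le d$, the insertion bound of Theorem 2 is the tail of a convergent series. By Pinsker's inequality, inserting a symbol into a long string preserves membership. Any two long strings $w,w'$ can both be turned into $ww'$ by insertions, so the language is finite or cofinite. Conversely, such a language is decided by printing a constant bit.

If $L=d+1$, the bound for swaps tends to zero. Adjacent swaps generate all permutations, so the language is eventually commutative. Conversely, membership of a long string in a decidable, eventually commutative language is computable from its letter counts. The last sentence of Theorem 3 then applies.

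If $L\ge d+2$, apply Theorem 3 to a decider and let any remaining layers copy their input. ∎

For $\beta_m=m^\gamma$, the index is $\infty$ if $\gamma<1/2$ and $0$ otherwise. For $\beta_m=\sqrt m/(\ln m)^\kappa$, it is $\max(0,\lceil\kappa-\frac12\rceil)$. This gives Figure 1 and the following consequence.

**Corollary 4.** *Let $\gamma\ge0$ be rational. At temperature $m^{-\gamma}$, two-layer transformers decide every decidable language if $\gamma\ge1/2$. If $\gamma<1/2$, transformers of every depth decide only finite and cofinite languages.*

## 6 Related Work

Pérez et al. (2021) and Merrill and Sabharwal (2024) simulate Turing machines with hard attention. Nowak et al. (2024) obtain the distributions of probabilistic Turing machines, using output layers that can assign probability zero. Feng and Stiller (2026) obtain such zeros from nucleus truncation, with saturated attention.

For softmax attention, the closest work is that of Jiang et al. (2025), who also simulate counter machines by counting tokens. They use greedy decoding, Heaviside activations and attention scores scaled by the logarithm of the length. They obtain letter-bounded and permutation-invariant languages without positional information, and arbitrary recursively enumerable languages with a special relative positional encoding. Theorem 3 needs none of these four features. Brösamle and Eckstein (2026) give efficient greedy simulations by softmax transformers whose size grows with the context length. Yin and Gao (2026) treat chains of continuous thought.

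Hahn (2020) showed that one input symbol has little effect on a single prediction of a softmax transformer, and Pasten et al. (2025) proved a continuity theorem under causal masking. Recurrence (2) is an estimate of this kind. The question studied here is whether such small effects can accumulate over an unbounded generation.

Several ideas come from other fields. Square summability as the boundary of distinguishability goes back to Kakutani (1948). A series criterion for cooling schedules is familiar from simulated annealing (Hajek, 1988). Our comparisons are tests of power one in the sense of Robbins (1970), with weights suggested by the Abel–Dini theorem on divergent series. Alternating between two banks is a standard device in analog computation (Branicky, 1995), and the cycle of resetting, listening and amplifying imitates the sense amplifier of a memory chip.

## 7 Discussion

Under the hypotheses of Theorem 1, and over an alphabet of at least two symbols, $L$-layer autoregressors can approximate the distributions of all probabilistic Turing machines exactly when $L\ge d(\beta)+2$. At a fixed positive temperature they cannot even decide PARITY, so the BPP question of Yang et al. (2025) has a negative answer there. Repeated sampling helps only slowly. Since KL is additive, a rule that decides PARITY on length $n$ from independent chains of thought needs $\Omega(n/(\ln n)^{2L-2})$ of them, however long each one is.

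Some features of the model are inessential. Theorem 2 holds for any locally Lipschitz feed-forward maps, including layer normalization with a positive stabilizing constant. With bounded position embeddings, (2) still holds for the substitution of one symbol, so PARITY remains out of reach for $L\le d$. Exact arithmetic is not needed either: by (3), computing the logits to within $1/(m\beta_m)$ changes $P_w$ by only $O(|w|^{-1/2})$ in total variation.

Other features matter. Theorem 2 does not cover truncated sampling, discontinuous activations, or attention scores that grow with the context. All our results are asymptotic for a fixed model. Finally, Theorem 3 concerns computability, and its chains of thought are extremely long. Which languages are decidable with polynomially many tokens near the critical temperature remains open.

## A Simulation of Register Programs

Throughout the appendices, the schedule satisfies (4), $\rho=4^{d+6}$, and $m_0$ is sufficiently large. Unless stated otherwise, the meaning of "sufficiently large" and all constants depend only on the program, $d$ and $\varepsilon$. We sometimes write $\beta(m)$ for $\beta_m$.

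### A.1 Clean Phases

Step $j$ generates a token from the context of length $j$. Phase $k\ge0$ consists of the steps $m_k\le j<m_{k+1}$. Put $m=m_k$. The phase is **clean** if every bit satisfies the following two conditions on those steps of the phase that have $j<2\rho m$.

- **(C1)** Whenever its field has absolute value at least $m^{-0.32}$, the bit equals the sign of the field.
- **(C2)** Over any $N$ consecutive steps, the sum of the bit differs from the sum of its conditional means by at most $\sqrt N\ln m$.

A bit disagrees with its field $f$ with probability at most $\exp(-2\beta_j|f|)$. By this and Azuma's inequality, given any history up to $m_k$, the phase fails to be clean with probability at most
$$2\rho mJ\exp(-2m^{1/75})+2(2\rho m)^2J\exp(-(\ln m)^2/8)\le1/m. \tag{5}$$

Let $y^{(k)}=X/U$ be the register values in the bank that is frozen during phase $k$.

**Lemma 5.** *Suppose phases $0,\dots,k$ are clean. Let $m=m_k$, and let $q$ be the state of phase $k$.*

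*(a) We have $U=m/2+O(m^{0.68})$ and $m_{k+1}=\rho m+O(m^{0.68})$. Throughout the phase, $1/(3\rho)\le u\le1$.*

*(b) We have $\|y^{(k+1)}-F_q(y^{(k)},D/(2U))\|_\infty\le m^{-1/4}$.*

*(c) A branch on $y_1$ is taken correctly if $|y^{(k)}_1|\ge m^{-1/4}$.*

*Proof.* We use induction on $k$. The estimate for $U$ is exact when $k=0$. By (C1), the control bits are correct, so the frozen bank is constant during the phase. The end bit has field $(j-2\rho U)/(2\rho j)$. This has absolute value at least $m^{-0.32}$ unless $|j-2\rho U|\le4\rho^2m^{0.68}$. The rest of (a) follows from (C1). So does (c), since the branch field is $uy_1$.

Each count $Z$ of the other bank has a field of the form $\mu_j(c-Z/j)$. Here $|c|\le1/2$ is constant during the phase, and $\mu_j\ge\mu=(3\rho)^{-p}$. The gap $|Z-cj|$ starts at no more than $3m/2$ and changes by at most $3/2$ per step. By (C1), it shrinks by at least $1/2$ whenever it exceeds $2\rho m^{0.68}/\mu$. So from step $4m$ on, it is at most $2\rho m^{0.68}/\mu+3/2$. At the end of the phase,
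$$U'=\tfrac12m_{k+1}+O(m^{0.68}),\qquad X'=\tfrac12m_{k+1}F_q\big(y^{(k)},D/(2U)\big)+O(m^{0.68}),$$
with constants independent of $k$. This proves (b), and the estimate for $U$ in the next phase. ∎

Set $\eta=2m_0^{-1/4}$. As long as phases are clean, Lemma 5 gives
$$\tfrac12\rho^km_0\le m_k\le2\rho^km_0,\qquad\text{register error in phase }k\ \le\ \eta\,8^{-k}. \tag{6}$$
By (5), all phases are clean with probability $1-O(1/m_0)$.

### A.2 Computing with the Registers

All updates below are clamped to $[-1,1]$, and registers that are not mentioned are copied.

**Lemma 6.** *As long as phases are clean, a program can do the following.*

*(a) It can run any counter machine.*

*(b) It can maintain a polynomial $\nu$ in its registers that lies within constant factors of $k^d\rho^{-k/2}$ in every phase $k\ge1$.*

*(c) Given rationals $\alpha\in[0,1]$ and $\zeta>0$ stored in its counters, it can set a register to a value that stays within $\zeta$ of $\alpha$ until it is overwritten.*

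*Proof.* (a) Store a counter value $n$ as $2^{-n}$. Increment by halving, decrement by doubling, and test for zero by comparing with $3/4$. After phase $k$ we have $n\le k+1$. So the relative error never exceeds $\sum_k2^{k+1}\eta8^{-k}\le3\eta$, and all tests are correct.

(b) Use registers $b_0,b_1$, initially $1,0$. In every phase, set $b_0\leftarrow b_0/2$ and $b_1\leftarrow(b_0+b_1)/2$ simultaneously. By (6), in phase $k\ge1$ we have $2^kb_0=1+O(\eta)$ and $2^kb_1=k(1+O(\eta))$. Take $\nu=b_0^6b_1^d$.

(c) Idle until the sum of all future errors in (6) is below $\zeta/2$. A sufficient delay is computable because $\eta\le1$. Then load a sufficiently long binary approximation of $\alpha$, least significant digit first, by the updates $y_i\leftarrow(y_i+\text{digit})/2$. These updates do not magnify errors. ∎

Counter machines simulate Turing machines (Minsky, 1967). So a program can follow any algorithm in deciding which of its finitely many subroutines to call.

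### A.3 The Sense Count

**Lemma 7.** *Suppose phases $0,\dots,k$ are clean, and let $m=m_k$.*

*(a) If phase $k$ resets, then it ends with $|D|\le m^{0.45}$.*

*(b) If phase $k$ amplifies and starts with $|D|\ge m^{0.45}$, then $D$ keeps its sign and ends with $|D|\ge m_{k+1}/2$.*

*Proof.* Call $|D|<m^{0.45}/2$ the central band. Outside the band, the mean of the bit of $D$ has absolute value at least $\tanh(m^{1/3+0.45-1}/(4\rho))\ge m^{-1/4}$. Consider $N$ consecutive steps that all start outside the band, necessarily on the same side. By (C2), they move $D$ in the direction of the field by at least
$$Nm^{-1/4}-\sqrt N\ln m.$$
This is at least $-m^{1/4}(\ln m)^2/4$ for every $N$, and it exceeds $m^{0.7}$ for $N=\lceil m^{0.96}\rceil$. Moreover, when $|D|\ge m^{0.7}$, every step follows the field by (C1).

For (a), the count reaches $|D|\le m^{0.7}$ within $m$ steps. It enters the band within $\lceil m^{0.96}\rceil$ further steps. Any later excursion goes at most $1+m^{1/4}(\ln m)^2/4$ beyond the band.

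For (b), the first bound shows that the count never enters the band. It reaches $|D|\ge m^{0.7}$ within $\lceil m^{0.96}\rceil$ steps, and $|D|$ then grows by one at each remaining step. ∎

A **trial** consists of four phases: reset, listen, amplify, hold. In the last of these, $2D/U$ is clamped to $[-1,1]$ and stored. Define the **outcome** $B\in[-1,1]$ to be this clamped value if the listening and amplifying phases are clean, and $0$ otherwise.

**Lemma 8.** *Fix a history up to the start $m=m_k$ of the listening phase of a trial, with all earlier phases clean. Let $0\le a\le1$. Suppose that, whenever this phase is clean, the bit of $D$ has mean at least $a/\sqrt m$ throughout it. Then, conditionally on the history,*
$$\mathbb EB\ge 2a/3-O(m^{-0.05}).$$
*The same holds with all signs reversed.*

*Proof.* Generate the bit at step $j$ as $+1$ exactly when an independent uniform variable on $[-1,1]$ is at most its mean. Let $N=\lfloor(\rho-1)m-m^{0.7}\rfloor$. Comparing the first $N$ of these variables with $a/\sqrt m$ instead gives $N$ independent signs of mean $a/\sqrt m$. Call their sum $T$.

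Suppose the phase is clean. It starts with $|D|\le m^{0.45}$ by Lemma 7(a), and its length lies between $N$ and $N+3m^{0.7}$. Its first $N$ steps add at least $T$ to $D$. By (C2), the remaining steps subtract at most $\sqrt{3m^{0.7}}\ln m\le m^{0.45}$. So the phase ends with $D\ge T-2m^{0.45}$.

Suppose also that the next phase is clean and that $T\ge Cm^{0.45}$, where $C=2+(2\rho)^{0.45}$. Then Lemma 7(b) applies and gives $B=1$. Let $\Phi$ be the standard normal distribution function. Since $N\ge m$, the Berry–Esseen theorem gives
$$\Pr(T\ge Cm^{0.45})\ge\Phi(a)-O(m^{-0.05})\ge\tfrac12+\tfrac a3-O(m^{-0.05}).$$
The two phases are clean except with probability $O(1/m)$. Finally, $\mathbb EB\ge2\Pr(B=1)-1$. ∎

## B Reading a Statistic of the Prompt

Let $S\ge1$ be a number determined by the prompt, and put $\sigma=1/S$. In this appendix we assume that the signals at each position $m\ge m_0$ include
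$$\Lambda_m/m\quad\text{and}\quad S\Lambda_m/m,\qquad\text{where }\Lambda_m\ge c_w(\ln m)^d \tag{7}$$
for some $c_w>0$ that may depend on $w$.

### B.1 Measuring the Temperature

For $k\ge1$, define
$$\lambda_k=\min\big(1,\ \beta(m_k)\,k^d\rho^{-k/2}\big).$$
Monotonicity of $\beta$ gives $\lambda_{k+1}\ge\rho^{-1/2}\lambda_k$. Also, (4) and (6) give $\lambda_k\ge m_k^{-1/6}$.

A **measurement** consists of three phases: reset, listen to the quantity $\nu$ of Lemma 6(b), and hold. The last phase stores $D/(2U)$ in a register $g$.

**Lemma 9.** *(a) Suppose a measurement listens in phase $k$. As long as phases are clean, and until $g$ is overwritten, we have $c\lambda_k\le g\le C\lambda_{k+1}$ and $g\le2$, for constants $c,C>0$.*

*(b) If all phases are clean, then $\sum_k\lambda_k^2=\infty$ along every infinite arithmetic progression.*

*Proof.* (a) For $x\ge0$, $\tanh x$ is within constant factors of $\min(1,x)$. In the listening phase, $\beta(m_k)\le\beta_j\le\beta(m_{k+1})$. So the mean of the bit of $D$ lies between constant multiples of $\lambda_k$ and $\lambda_{k+1}$. The length of this phase, and the value of $2U$ in the next, are both within constant factors of $m_k$. The initial value of $D$, the fluctuation allowed by (C2), and all later register errors together change $g$ by $O(m_k^{-1/4})$. This is negligible compared with $\lambda_k\ge m_k^{-1/6}$.

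(b) By (6) and monotonicity,
$$\sum_{m_{k-1}\le m<m_k}\frac{\beta_m^2(\ln m)^{2d}}{m^2}\le C_w\big(\beta(m_k)\,k^d\rho^{-k/2}\big)^2$$
for a constant $C_w$ depending on $w$. By (4), the right sides have infinite sum. Truncating nonnegative terms at $1$ preserves divergence, so $\sum_k\lambda_k^2=\infty$. The inequality $\lambda_{k+1}\ge\rho^{-1/2}\lambda_k$ transfers divergence to every progression. ∎

### B.2 Comparisons

We may assume that $\varepsilon\le1$ is rational. The program has a budget register $t$, with initial value $t_*=\varepsilon/1000$. It is shared by all comparisons and is never reset.

A **comparison** takes rationals $0\le\alpha<\alpha'\le1$. Put $h=\alpha'-\alpha$. Using Lemma 6(c), it loads registers $\tau_1$ and $\tau_2$ to within $h/8$ of $\alpha+h/4$ and $\alpha'-h/4$, respectively. It sets two scores $Y_1,Y_2$ to zero. It then repeats the following **round**, which has a fixed number of phases.

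1. Perform a measurement, obtaining $g$.
2. Perform a trial listening to $(S\Lambda_m/m)(\sigma-\tau_1)$, obtaining $B_1$.
3. Perform a trial listening to $(S\Lambda_m/m)(\tau_2-\sigma)$, obtaining $B_2$.
4. Simultaneously set $Y_i\leftarrow\max(0,Y_i+tgB_i)$ for $i=1,2$, and $t\leftarrow t-(tg)^2$.
5. If $Y_1>1/2$, report "$\sigma>\alpha$." Otherwise, if $Y_2>1/2$, report "$\sigma<\alpha'$."

Since $S\sigma=1$, the expressions in steps 2 and 3 are networks in the registers and the signals (7).

**Lemma 10.** *With probability at least $1-\varepsilon$, all phases are clean, every comparison terminates, and every report is true. This holds even if different comparisons use different statistics $S$.*

*Proof.* Number the rounds of the entire run $n=0,1,\dots$, stopping at the first unclean phase. Let $t_n,g_n$ be the register values just after the measurement of round $n$, and put $v_n=t_ng_n$. Round $n$ begins no earlier than phase $n$. So by (6), the register errors from that round onward sum to $O(\eta8^{-n})$.

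*The budget.* We have $t_0=t_*+O(\eta)$ and
$$t_{n+1}=t_n-v_n^2+e_n,\qquad |e_n|=O(\eta8^{-n}). \tag{8}$$
Thus $t_n\le2t_*$. Since $0<g_n\le2$, a positive $t_n$ satisfies $v_n^2\le t_n/10$. For small $\eta$, induction now gives $t_n\ge t_*2^{-n-1}$. In particular,
$$v_n>0,\qquad \sum_n|e_n|/t_n<\infty,\qquad \sum_nv_n^2\le2t_*. \tag{9}$$
The last bound follows by telescoping (8), using $v_n^2\le t_n$ for a final incomplete round.

*The noise.* Let $B_{n,i}$ be the outcome of trial $i$ in round $n$. Let $\mu_{n,i}$ be its conditional mean at the start of that trial's listening phase. Include the trial only if all earlier phases are clean. The weight $v_n$ is known by then, so for each $i$ the partial sums of
$$\sum_nv_n(B_{n,i}-\mu_{n,i})$$
form a martingale. Its variance is at most $2t_*$ by (9). By the maximal inequality, both martingales stay in $[-1/8,1/8]$ except with probability $256t_*$. Together with (5), this shows that with probability at least $1-\varepsilon$, they do so and all phases are clean. We work on this event.

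*Reports are true.* Suppose $\sigma\le\alpha$ in some comparison. Then trial 1 always listens to a negative quantity. Lemma 8, with $a=0$ and signs reversed, gives $\mu_{n,1}\le O(m_k^{-0.05})$, where $k$ is the listening phase. By (6), these bounds sum to $O(m_0^{-0.05})$.

Up to $O(\eta)$, the score $Y_1$ is at most the largest sum of $v_nB_{n,1}$ over a possibly empty block of consecutive rounds of this comparison. Hence
$$Y_1\le\tfrac14+O(m_0^{-0.05})<0.4.$$
By Lemma 5(c), "$\sigma>\alpha$" is never reported. The other report is handled symmetrically.

*Comparisons terminate.* Suppose one does not. Its measurements listen in an arithmetic progression of phases, so $\sum g_n^2=\infty$ by Lemma 9. We claim that
$$\sum_nt_ng_n^2=\infty. \tag{10}$$
Otherwise, by (8) and (9), the product of the positive factors $t_{n+1}/t_n=1-t_ng_n^2+e_n/t_n$ would converge to a positive limit. Then $t_n$ would be bounded away from zero, which would force $\sum g_n^2<\infty$.

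By symmetry, assume $\sigma\ge(\alpha+\alpha')/2$. Then $\sigma-\tau_1\ge h/8$ throughout the comparison. In the rest of the proof, the positive constants $c_i$ may depend on $w$ and $h$. If trial 1 of round $n$ listens in phase $k$, then by (6) and (7) its field $f$ satisfies
$$\beta_jf\ge c_1\,\beta(m_k)\,k^d/m_k\ge c_2\,\lambda_k/\sqrt{m_k}.$$
So Lemma 8 applies with $a=c_3\lambda_k$, for some $c_3\le1$. The measurement of this round listened a fixed positive number of phases earlier. Lemma 9(a) and the inequality $\lambda_{k+1}\ge\rho^{-1/2}\lambda_k$ therefore give $\lambda_k\ge c_4g_n$. Thus
$$\mu_{n,1}\ge c_5g_n-O(m_k^{-0.05}).$$
By (10), $\sum v_n\mu_{n,1}=+\infty$. The martingale is bounded, so $\sum v_nB_{n,1}=+\infty$ as well.

On the other hand, no report is made, so $Y_1<0.6$ after every round and its upper clamp is never active. Each round then increases $Y_1$ by at least $v_nB_{n,1}$, apart from summable errors. This is a contradiction. ∎

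## C Proof of Theorem 3

**Statistics.** The prompt alphabet is disjoint from $\Gamma$. So at each position $m\ge m_0$, a uniform head in layer 1 computes $1/m$ from the BOS token, and also computes $S_a/m$, where
$$S_a=1+|w|_a\qquad(a\in\Sigma).$$
These statistics suffice if $M$ receives only letter counts.

For the general case, add a first-layer head that gives score and value $1$ to BOS and $0$ to every other token. At position $j$ it returns $e/(e+j-1)$. Assign distinct positive integer codes to the symbols of $\Sigma\cup\{\mathrm{BOS},\#\}$, and code $0$ to the tokens of $\Gamma$. Multiply the output of the head by the code of the current token. A uniform head in layer 2 then computes $S/m$ at every $m\ge m_0$, where
$$S=S(w)=\sum_{j=1}^{m_0}\mathrm{code}(x_j)\,\frac{e}{e+j-1}\ \ge\ \sum_{j=1}^{m_0}\frac1j. \tag{11}$$

This statistic determines $w$. Suppose two prompts have the same value. Pad the shorter one with code $0$, and let $n_j$ be the differences of their codes. The rational function $\sum_jn_j/(z+j-1)$ has rational coefficients and vanishes at the transcendental number $e$. So it is identically zero, and all its residues $n_j$ vanish.

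**Signals.** Multiply $1/m$ and each quantity $S/m$ by the indicator that the current token lies in $\Gamma\cup\{\#\}$. Then apply uniform attention $d$ times in succession. This yields $\Lambda^{(d)}_m/m$ and $S\Lambda^{(d)}_m/m$, where for $m\ge m_0$
$$\Lambda^{(0)}_m=1,\qquad \Lambda^{(i+1)}_m=\sum_{j=m_0}^m\frac{\Lambda^{(i)}_j}{j}.$$
These numbers are positive, and by induction $\Lambda_m^{(d)}\sim(\ln m)^d/d!$ as $m\to\infty$. So (7) holds. We have used $d+1$ layers for the letter counts and $d+2$ layers for the statistic (11).

**The program.** For each statistic, start with the interval $[0,1]$, which contains $\sigma=1/S$. Repeatedly run a comparison on the two points that trisect the current interval. Either report removes one third of the interval. On the event of Lemma 10, the program therefore obtains arbitrarily accurate rational enclosures of $1/S$, and hence of $S$.

For letter counts, it continues until each enclosure of $S_a$ contains a single integer. In the general case, it first obtains an upper bound on $S$. By (11), this leaves a computable finite list of candidates for $w$. Their statistics are distinct computable reals, so refining the enclosure eventually leaves only one. The program then simulates $M$ using Lemma 6(a) and coin-tossing states. If $M$ halts, the program prints its output and then EOS.

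**The output distribution.** In a coin-tossing mode, the branch bit has field zero. It is therefore fair, and independent of the past and of the other bits of its token. So the branch bits that close coin-tossing phases, extended with fresh fair bits if there are finitely many, form a sequence of independent fair bits.

On the event of Lemma 10, the output of the autoregressor equals the output of $M$ on that sequence, with $\bot$ standing for non-termination. This event has probability at least $1-\varepsilon$. Hence the two output distributions are within $\varepsilon$ in total variation. Neither the construction nor the required size of $m_0$ depends on the schedule. ∎
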